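# A Short Proof of the Convergence Rates of Regularized Partial Least Squares Estimators in an Approximate Envelope Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main results of Chao and Swanson (2026), namely the convergence rates of two thresholded partial least squares (PLS) estimators and of their point forecasts. We obtain the same rates under conditions implied by theirs. These include a fixed and correctly specified envelope dimension, separated envelope eigenvalues of a common diverging order, exponential-type tails and mixing rates, and restrictions linking sparsity, signal strength and sample size. The proof rests on one change of basis. Lagrange interpolation carries the sample Krylov vectors to approximate eigenvectors, so that the matrix which PLS inverts becomes nearly diagonal. A single argument then covers both estimators, in both the many-predictors regression and the diffusion index model.

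*Keywords:* Envelope model, factor analysis, forecasting, Lagrange interpolation, partial least squares, thresholding.

*JEL classification:* C32, C38, C53, C55.

# 1 Introduction

When predictors are numerous, a forecaster usually compresses them into a few linear combinations. Partial least squares (PLS) lets the target variable guide this compression. Helland (1988, 1990) expressed the method as least squares on a Krylov subspace, Cook, Helland, and Su (2013) related that subspace to the envelope model, and Cook and Forzani (2019) and Ahn and Bae (2022) studied PLS prediction with many predictors. Recently, Chao and Swanson (2026), henceforth CS, introduced an approximate envelope model for dependent and heterogeneous data, along with two estimators built from thresholded covariances: doubly regularized PLS (DRPLS) and generalized-inverse-based regularized PLS (GRPLS). Their Theorem 5 gives the rate of convergence of these estimators. Their Theorems 6 and 7 give rates for forecasts in a many-predictors regression and in a diffusion index model.

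The proofs in CS occupy two separate appendices. As their main text describes it, the analysis involves a population PLS coefficient, a Vandermonde-type limit for a standardized Gram matrix, separate proofs for the two estimators, and a further series of lemmas for the diffusion index model.¹ Related work also deals with the conditioning of the Krylov system. Finocchio and Krivobokova (2023) derive a perturbation bound for PLS with positive semi-definite matrices from the stability theory of Krylov subspaces. Their bound is the closest precedent for our Lemma 1, although a thresholded covariance matrix can be indefinite. Castelli, Gannaz, and Marteau (2024) bound the prediction error of PLS, with and without a ridge on the Gram matrix, for a fixed design and Gaussian errors. Lin, Shi, and Wang (2026) propagate moment errors through a normalized Krylov system for importance-weighted i.i.d. data.

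In this paper, we prove Theorems 5, 6, and 7 of CS together, with the same rates and under conditions implied by theirs. Three observations shorten the work. First, in a basis of Lagrange polynomials, the matrix to be inverted is a small perturbation of a diagonal matrix. This lets us compare the estimator directly with the true coefficient, with no population PLS coefficient and no Vandermonde or eigenvector analysis. Second, the comparison is deterministic, so we may rescale by the estimated top eigenvalue itself, after which DRPLS and GRPLS differ only by a small scalar. Third, the two forecasting models differ in a single term, which is too small to affect the comparison.

The ingredients are known. Lagrange interpolation is a familiar device in the analysis of Krylov methods; see Saad (1980) and Meyer, Musco, and Musco (2023). The Vandermonde structure that it exploits appears in Ahn and Bae (2022) and in CS. Our thresholding step is the standard one of Bickel and Levina (2008) and Rothman, Levina, and Zhu (2009), and we control sample moments in the manner of Fan, Liao, and Mincheva (2011). We quote two general results without proof: Davydov's covariance inequality, and the Bernstein inequality of Merlevède, Peligrad, and Rio (2011), which CS also use.

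Section 2 explains the idea, and Section 3 sets out the model. Section 4 states the deterministic lemma, Section 5 states the rates, and Section 6 concludes. The proofs are in the Appendix. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and w.p.a.1 abbreviates "with probability approaching one." Limits are taken as $N,T\to\infty$, and bounds need only hold for large $N$ and $T$. The letter $C$ denotes a positive constant that may change between occurrences but does not depend on $N$, $T$, or any time or coordinate index.

¹ We have not seen those appendices, and we use no result from them.

# 2 Motivation and Some Background on Partial Least Squares

Given a covariance matrix $S$ and a covariance vector $s$, the PLS coefficient with $\kappa$ components is

$$G(G'SG)^{-1}G's,\qquad G=(s,\ Ss,\ \dots,\ S^{\kappa-1}s).$$

This expression is unchanged when $G$ is replaced by $GP$ with $P$ nonsingular. Each column of $GP$ has the form $p(S)s$, where $p$ is a polynomial of degree less than $\kappa$, and we are free to choose these polynomials.

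In an exact envelope model, $s$ is a combination of $\kappa$ eigenvectors of $S$ with distinct eigenvalues. A polynomial that vanishes at all but one of these eigenvalues isolates one eigenvector. With $\kappa$ such polynomials, the matrix $P'G'SGP$ is diagonal. If we keep the same polynomials when $S$ and $s$ are estimated, it stays nearly diagonal and is easy to invert.

# 3 The Approximate Envelope Model

Let $X_t$ be an $N\times1$ vector of predictors, and let the horizon $h\ge1$ be fixed. For a constant $\iota\in\{0,1\}$, consider

$$X_t=\mu_X+W_t+u_t,\qquad y_{t+h}=\alpha+(W_t+\iota u_t)'\beta+\varepsilon_{t+h}.\tag{1}$$

The case $\iota=1$ is the many-predictors regression, and the case $\iota=0$ contains the diffusion index model. Put $x_t=X_t-\mu_X$ and $T_h=T-h$. Let $\bar\Sigma_X$, $\bar\Sigma_W$, $\bar\Sigma_u$, and $\bar\sigma_{Xy}$ be the averages over $t=1,\dots,T_h$ of $E[x_tx_t']$, $E[W_tW_t']$, $E[u_tu_t']$, and $E[x_t(y_{t+h}-\alpha)]$. Write $\lambda_1=\|\bar\Sigma_X\|$.

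We say that a collection of random variables has *tail exponent* $g>0$ if there is a constant $C$ such that every member $U$ satisfies $P(|U|>s)\le\exp\{1-(s/C)^g\}$ for all $s>0$.

**Assumption 3-1:** For all $t$, the variables $W_t$, $u_t$, and $\varepsilon_{t+h}$ have mean zero and are mutually uncorrelated, and $\|E[u_tu_t']\|\le C$.

**Assumption 3-2:** For a fixed $\kappa\ge1$, there is an $N\times\kappa$ matrix $L_1$ whose columns are orthonormal eigenvectors of $\bar\Sigma_W$, with eigenvalues $\underline\lambda_{1,1},\dots,\underline\lambda_{1,\kappa}$. Writing $\underline\lambda=\underline\lambda_{1,1}$, we have $\underline\lambda\to\infty$ and $\beta=L_1\phi/\sqrt{\underline\lambda}$. For all $j$ and all $i\ne j$,

$$\|\bar\Sigma_W\|\le C\underline\lambda,\qquad \underline\lambda_{1,j}\ge\underline\lambda/C,\qquad |\underline\lambda_{1,i}-\underline\lambda_{1,j}|\ge\underline\lambda/C,\qquad 1/C\le|\phi_j|\le C.$$

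**Assumption 3-3:** There are $\gamma_1,\gamma_2>0$ with $\gamma_*=(2/\gamma_1+1/\gamma_2)^{-1}<1$ such that the following hold.

(a) The variables $W_{it}$, $u_{it}$, $W_t'\beta$, $u_t'\beta$, and $\varepsilon_t$ have tail exponent $\gamma_1$.

(b) The strong mixing coefficients of $V_t=(\varepsilon_t,W_t',u_t')'$ satisfy $\alpha_V(k)\le C\exp(-k^{\gamma_2}/C)$ for all $k\ge1$.

Assumptions 3-1 and 3-2 immediately give

$$\bar\Sigma_X=\bar\Sigma_W+\bar\Sigma_u,\qquad \bar\sigma_{Xy}=\bar\Sigma_W\beta+\iota\bar\Sigma_u\beta,\qquad \|\bar\Sigma_u\|\le C,\qquad \|\beta\|\le C/\sqrt{\underline\lambda},\tag{2}$$

and hence $\underline\lambda\le\lambda_1\le C\underline\lambda$.

**Remark 3.1:** (a) A tail exponent $g$ implies bounded moments of every order. It is preserved by bounded shifts, bounded multiples, and sums of a fixed number of terms. Products of two members have tail exponent $g/2$. For sums and products, use

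$$P(|U+U'|>s)\le P(|U|>s/2)+P(|U'|>s/2),\qquad P(|UU'|>s)\le P(|U|>\sqrt s)+P(|U'|>\sqrt s),$$

and absorb the factor 2 by means of $\min\{1,e^{2-z}\}\le e^{1-z/2}$.

(b) Assumptions 4-1 to 4-4 of CS, under which their Theorems 5 and 6 are stated, imply ours with $\iota=1$. Their conditions (18) and (19) give the lower bounds on the eigenvalues and gaps, while (19), (21), and (22) give $\|\bar\Sigma_W\|\le C\underline\lambda$. They assume tail exponent $\gamma_1$ for all unit linear combinations of $u_t$, which covers $u_{it}$ and $u_t'\beta$. Their condition $1/\gamma_1+1/\gamma_2>1$ gives $\gamma_*<1$. The remaining conditions are assumed there directly.

(c) Theorem 7 of CS concerns the diffusion index model

$$X_t=\mu_X+\Gamma(F_t-\mu_F)+u_t,\qquad y_{t+h}=\alpha+(F_{1,t}-\mu_{F,1})'\varphi_1+\varepsilon_{t+h}.$$

Here $F_{1,t}$ consists of the first $\kappa$ of a fixed number $K\ge\kappa$ of factors, so both of their scenarios are included. Their normalization is $\Gamma'\Gamma=\underline\lambda I_K$ and $\bar\Sigma_F=\underline\Lambda/\underline\lambda$, where $\bar\Sigma_F$ is the averaged factor covariance matrix and $\underline\Lambda$ is diagonal. Let $\Gamma_1$ hold the first $\kappa$ columns of $\Gamma$, and set

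$$W_t=\Gamma(F_t-\mu_F),\qquad L_1=\Gamma_1/\sqrt{\underline\lambda},\qquad \phi=\varphi_1.$$

Then $\bar\Sigma_W=\Gamma\underline\Lambda\Gamma'/\underline\lambda$ and

$$W_t'\beta=(F_{1,t}-\mu_{F,1})'\varphi_1,\tag{3}$$

so that (1) holds with $\iota=0$. Their Assumptions (ii) and (iii) give Assumption 3-1. Their Assumptions S1-1 and S1-2, or S2-1 and S2-2, give Assumption 3-2. Finally, their Assumptions (iv) and (v) give Assumption 3-3, because $W_{it}$ and $W_t'\beta$ are combinations of the $K$ centered factors with bounded coefficients.

# 4 Connections between the Krylov Basis and the Envelope Basis

The following lemma contains all of the PLS algebra that we need. It is deterministic, and its constants do not involve $N$.

**Lemma 1:** Fix $\kappa\ge1$ and $H\ge1$. There are constants $\delta_0>0$ and $H'$, depending only on $\kappa$ and $H$, with the following property. Let $A_0$ be an $N\times N$ matrix, let $L=(\ell_1,\dots,\ell_\kappa)$ have orthonormal columns with $A_0\ell_j=d_j\ell_j$, and let $\psi\in\mathbb R^\kappa$. Suppose that, for all $j$ and all $i\neq j$,

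$$\|A_0\|\le H,\qquad d_j\ge1/H,\qquad |d_i-d_j|\ge1/H,\qquad 1/H\le|\psi_j|\le H.\tag{4}$$

Suppose also that a matrix $A$, a vector $b$, and a scalar $\rho$ satisfy

$$\max\{\|A-A_0\|,\ \|b-A_0L\psi\|,\ |\rho|\}\le\delta\le\delta_0,\tag{5}$$

and put $J=(b,Ab,\dots,A^{\kappa-1}b)$. Then $M=J'AJ+\rho I_\kappa$ is nonsingular, and

$$\|JM^{-1}J'b-L\psi\|\le H'\delta.$$

**Remark 4.1:** Although we do not need the population PLS coefficient $\bar\beta$, formed from $\bar\Sigma_X$ and $\bar\sigma_{Xy}$, the lemma covers it as well. Under Assumptions 3-1 and 3-2, take

$$A_0=\bar\Sigma_W/\underline\lambda,\quad A=\bar\Sigma_X/\underline\lambda,\quad b=\bar\sigma_{Xy}/\sqrt{\underline\lambda},\quad L=L_1,\quad\psi=\phi,\quad\rho=0.$$

By (2), we may take $\delta=C\|\bar\Sigma_u\|/\underline\lambda$. Hence $\|\bar\beta-\beta\|\le C\|\bar\Sigma_u\|\lambda_1^{-3/2}$ for large $N$ and $T$, which yields both parts of Theorem 2 of CS.

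# 5 Regularized PLS Estimators

Let $\bar X$ and $\bar y$ be the averages of $X_t$ and $y_{t+h}$ over $t=1,\dots,T_h$, and define

$$\hat\Sigma_X=\frac1{T_h}\sum_{t=1}^{T_h}(X_t-\bar X)(X_t-\bar X)',\qquad \hat\sigma_{Xy}=\frac1{T_h}\sum_{t=1}^{T_h}(X_t-\bar X)y_{t+h}.$$

Applying thresholding rules $s_{\eta_1}$ and $s_{\eta_2}$ to the entries of $\hat\Sigma_X$ and $\hat\sigma_{Xy}$, respectively, gives $\hat S$ and $\hat s$. Put

$$\hat\lambda_1=\|\hat S\|,\qquad \hat G=(\hat s,\hat S\hat s,\dots,\hat S^{\kappa-1}\hat s),\qquad \hat D=\operatorname{diag}\big(\hat\lambda_1^{1/2},\hat\lambda_1^{3/2},\dots,\hat\lambda_1^{\kappa-1/2}\big).$$

With a tuning parameter $v\ge0$, and with $+$ denoting the Moore–Penrose inverse, the estimators of CS are

$$\hat\beta_{\rm drpls}=\hat G\big[\hat G'\hat S\hat G+\hat\lambda_1^{-v}\hat D^2\big]^{-1}\hat G'\hat s,\tag{6}$$

$$\hat\beta_{\rm grpls}=\hat G\hat D^{-1}\big[\hat D^{-1}\hat G'\hat S\hat G\hat D^{-1}\big]^{+}\hat D^{-1}\hat G'\hat s.\tag{7}$$

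**Assumption 5-1:** $s_\eta(z)=0$ for $|z|\le\eta$, and $|s_\eta(z)-z|\le\eta$ for all $z$.

**Assumption 5-2:** For some $q\in[0,1)$, with the convention $0^0=0$,

$$\max_i\sum_j|\bar\Sigma_{X,(i,j)}|^q\le c_0(N),\qquad \sum_i|\bar\sigma_{Xy,i}|^q\le a(N).$$

In addition, $(\ln N)^{2/\gamma_*-1}=o(T)$ and, with $\omega=\sqrt{\ln N/T}$,

$$r=\max\left\{\frac{c_0(N)}{\lambda_1}\,\omega^{1-q},\ \sqrt{\frac{a(N)}{\lambda_1}}\,\omega^{1-q/2},\ \frac1{\lambda_1}\right\}\to0.$$

These conditions follow from Assumptions 6-1 to 6-3 of CS and the growth condition stated in their theorems.

**Theorem 1:** Suppose that (1) holds with $\iota=0$ or $\iota=1$, together with Assumptions 3-1, 3-2, 3-3, 5-1, and 5-2. Let $\eta_1=B_1\omega$ and $\eta_2=B_2\omega$ for sufficiently large constants $B_1$ and $B_2$. Let $\hat\beta$ be either (6) or (7). Then, w.p.a.1, $\hat\beta$ is well defined and

$$\|\hat\beta-\beta\|\le\frac{Cr}{\sqrt{\lambda_1}}=C\max\left\{\frac{c_0(N)}{\lambda_1^{3/2}}\left[\frac{\ln N}{T}\right]^{\frac{1-q}2},\ \frac{\sqrt{a(N)}}{\lambda_1}\left[\frac{\ln N}{T}\right]^{\frac12(1-\frac q2)},\ \frac1{\lambda_1^{3/2}}\right\}\to0.$$

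**Theorem 2:** Under the conditions of Theorem 1, the forecast $\hat y_{T+h}=\bar y+(X_T-\bar X)'\hat\beta$ satisfies

(a) $\hat y_{T+h}-(\alpha+x_T'\beta)=O_p\big(r\sqrt{N/\lambda_1}+T^{-1/2}\big)$;

(b) $\hat y_{T+h}-(\alpha+W_T'\beta)=O_p\big(r\sqrt{N/\lambda_1}+T^{-1/2}+\lambda_1^{-1/2}\big)$.

**Remark 5.1:** (a) With $\iota=1$, Theorem 1 gives both parts of Theorem 5 of CS, and Theorem 2(a) gives both parts of their Theorem 6. With $\iota=0$, Theorem 2(b) and (3) give all four cases of their Theorem 7. As in CS, the forecast bounds imply consistency when $r\sqrt{N/\lambda_1}\to0$.

(b) The proof does not use their condition $|s_\eta(z)|\le|z|$ or their Assumption 6-4. The event and the constant in Theorem 1 do not depend on $v\ge0$, so $v$ may be chosen from the data. The proof also applies unchanged if $\hat\lambda_1$ is defined as the largest eigenvalue of $\hat S$.

# 6 Conclusion

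Under the assumptions of CS, their coefficient and forecast rates follow from a standard bound on thresholded covariances and one elementary perturbation lemma. The lemma is short because it works in a basis in which the PLS equations are nearly diagonal. The ridge term, the generalized inverse, and the difference between the two forecasting models then need no separate analysis. Like the original theorems, our results take $\kappa$ to be fixed and correctly specified, and we do not address its estimation.

# Appendix: Proofs

**Proof of Lemma 1:** Take $\delta_0\le1$. In this proof, "bounded" and $O(\delta)$ refer to norms, with constants depending only on $\kappa$ and $H$. Put $\Delta=\operatorname{diag}(d_1,\dots,d_\kappa)$ and $b_0=A_0L\psi=\sum_i d_i\psi_i\ell_i$. Define

$$p_j(z)=\frac1{d_j\psi_j}\prod_{i\ne j}\frac{z-d_i}{d_j-d_i},\qquad j=1,\dots,\kappa,$$

so that $p_j(A_0)b_0=\ell_j$. Let $P$ be the $\kappa\times\kappa$ matrix whose $j$th column lists the coefficients of $p_j$ in increasing order of degree. By (4), $P$ is bounded.

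The $j$th column of $Q=JP$ is $p_j(A)b$. By (5), $A^kb=A_0^kb_0+O(\delta)$ for $k<\kappa$, so this column equals $\ell_j+O(\delta)$. Therefore

$$Q=L+O(\delta),\qquad P'MP=Q'AQ+\rho P'P=\Delta+O(\delta),\qquad Q'b=\Delta\psi+O(\delta).$$

Since $\|\Delta^{-1}\|\le H$, taking $\delta_0$ small makes $P'MP$ nonsingular, with inverse $\Delta^{-1}+O(\delta)$. The square matrices $P$ and $M$ are then nonsingular too, and

$$JM^{-1}J'b=Q(P'MP)^{-1}Q'b=(L+O(\delta))(\Delta^{-1}+O(\delta))(\Delta\psi+O(\delta))=L\psi+O(\delta).\qquad\square$$

The probabilistic part of the proof uses two published inequalities.

*Davydov's inequality* (Hall and Heyde (1980), Corollary A.2). If $\sigma(U)$ and $\sigma(U')$ have strong mixing coefficient $\alpha_0$, then

$$|\operatorname{cov}(U,U')|\le8\alpha_0^{1/2}(E[U^4])^{1/4}(E[U'^4])^{1/4}.$$

*Bernstein's inequality* (Merlevède, Peligrad, and Rio (2011), Theorem 1 and Remark 1). Let $\{\xi_t\}$ be centered, with $P(|\xi_t|>s)\le\exp(1-s^{g_1})$ for $s>0$ and strong mixing coefficients at most $\exp(-ck^{g_2})$ at lags $k\ge1$, where $c>0$. Suppose that $g=(1/g_1+1/g_2)^{-1}<1$. Let $\xi_t^R$ be $\xi_t$ clipped to $[-R,R]$, and put

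$$\mathcal V=\sup_{R\ge1}\sup_t\Big\{\operatorname{var}(\xi_t^R)+2\sum_{t'>t}|\operatorname{cov}(\xi_t^R,\xi_{t'}^R)|\Big\}.$$

There are constants $C_1,C_2,C_3$, depending only on $c$, $g_1$, and $g_2$, such that for $n\ge4$ and $z>1$,

$$P\Big(\Big|\sum_{t=1}^n\xi_t\Big|\ge z\Big)\le n\exp\Big(-\frac{z^g}{C_1}\Big)+\exp\Big(-\frac{z^2}{C_2(1+n\mathcal V)}\Big)+\exp\Big(-\frac{z^2}{C_3n}\Big).$$

The original is slightly stronger, since its last exponent carries a further factor greater than one.

**Lemma A-1:** Suppose that Assumptions 3-1 and 3-3 hold and that $(\ln N)^{2/\gamma_*-1}=o(T)$. Put $\bar x=\bar X-\mu_X$.

(a) Both $\bar y-\alpha$ and $\bar x'\beta$ are $O_p(T^{-1/2})$, and $\|x_T-\bar x\|=O_p(\sqrt N)$.

(b) There is a constant $B$ such that, w.p.a.1, every entry of $\hat\Sigma_X-\bar\Sigma_X$ and of $\hat\sigma_{Xy}-\bar\sigma_{Xy}$ is at most $B\omega$ in absolute value.

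**Proof:** Let $Z_t=(1,\ x_t',\ x_t'\beta,\ y_{t+h}-\alpha)'$. For any pair of coordinates $i,j$, let $\xi_t=Z_{it}Z_{jt}-E[Z_{it}Z_{jt}]$. All bounds below are uniform over these $(N+3)^2$ pairs.

By Remark 3.1(a), the coordinates of $Z_t$ have tail exponent $\gamma_1$, and $\xi_t$ has tail exponent $\gamma_1/2$. As $\xi_t$ is a function of $(V_t,V_{t+h})$, its mixing coefficient at lag $k>h$ is at most $\alpha_V(k-h)$. Mixing coefficients never exceed $1/4$, so it is at most $\exp(-k^{\gamma_2}/C)$ for every $k\ge1$. Davydov's inequality now gives

$$\operatorname{var}\Big(\sum_{t=1}^{T_h}\xi_t\Big)\le CT,\qquad\mathcal V\le C.$$

(a) Pairing the constant coordinate with each of the last two coordinates gives the first claim, by Chebyshev's inequality. The second follows from $E\|x_t\|^2\le CN$ for all $t$.

(b) Apply Bernstein's inequality to $\xi_t/C$, with $g=\gamma_*$. For any fixed $B_0\ge2$, a union bound shows that the probability that $|T_h^{-1}\sum_{t=1}^{T_h}\xi_t|\ge B_0\omega$ for some pair is eventually at most

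$$(N+3)^2\Big[T\exp\big\{-(T\ln N)^{\gamma_*/2}/C\big\}+2N^{-B_0^2/C}\Big],$$

where $C$ does not depend on $B_0$. The growth condition says precisely that $(T\ln N)^{\gamma_*/2}/\ln N\to\infty$, and clearly $(T\ln N)^{\gamma_*/2}/\ln T\to\infty$. The bound therefore tends to zero when $B_0$ is large enough. Finally,

$$\hat\Sigma_X=\frac1{T_h}\sum_{t=1}^{T_h}x_tx_t'-\bar x\bar x',\qquad \hat\sigma_{Xy}=\frac1{T_h}\sum_{t=1}^{T_h}x_t(y_{t+h}-\alpha)-\bar x(\bar y-\alpha).$$

So w.p.a.1 each entry is in error by at most $B_0\omega+B_0^2\omega^2$. Since $\omega\to0$, we may take $B=2B_0$. $\square$

**Proof of Theorem 1:** Take $B_1,B_2\ge2B$, and work on the event in Lemma A-1(b). The rest of the argument is deterministic.

*Step 1 (thresholding).* If $|\hat z-z|\le\eta/2$, then

$$|s_\eta(\hat z)-z|\le3\min\{|z|,\eta\}.$$

Indeed, if $|z|\le\eta/2$, then $s_\eta(\hat z)=0$ and the error is $|z|$. Otherwise, the error is at most $3\eta/2\le3\min\{|z|,\eta\}$.

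The spectral norm of a symmetric matrix is at most its largest absolute row sum. Also, $\min\{|z|,\eta\}^k\le|z|^q\eta^{k-q}$ for $k=1,2$. Hence

$$\|\hat S-\bar\Sigma_X\|\le3c_0(N)\,\eta_1^{1-q},\qquad \|\hat s-\bar\sigma_{Xy}\|^2\le9a(N)\,\eta_2^{2-q}.$$

By (2) and the definition of $r$, it follows for either value of $\iota$ that

$$\|\hat S-\bar\Sigma_W\|\le C\underline\lambda\,r,\qquad \|\hat s-\bar\Sigma_W\beta\|\le C\sqrt{\underline\lambda}\,r.\tag{8}$$

*Step 2 (rescaling).* Write $m=\hat\lambda_1$. Since $\underline\lambda\le\|\bar\Sigma_W\|\le C\underline\lambda$ and $r\to0$, (8) gives $1\le\underline\lambda/2\le m\le C\underline\lambda$ for large $N$ and $T$. Set

$$A=\frac{\hat S}m,\qquad b=\frac{\hat s}{\sqrt m},\qquad A_0=\frac{\bar\Sigma_W}m,\qquad L=L_1,\qquad \psi=\sqrt{\frac m{\underline\lambda}}\,\phi.$$

Then $L\psi=\sqrt m\,\beta$, and the matrix $J$ of Lemma 1 is $\hat G\hat D^{-1}$. Substituting $\hat G=J\hat D$ into (6) and (7) gives

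$$\sqrt m\,\hat\beta_{\rm drpls}=J\big(J'AJ+m^{-1-v}I_\kappa\big)^{-1}J'b,\qquad \sqrt m\,\hat\beta_{\rm grpls}=J(J'AJ)^+J'b.$$

Take $\rho=m^{-1-v}$ for DRPLS and $\rho=0$ for GRPLS. In both cases, $0\le\rho\le1/m\le Cr$.

By Assumption 3-2 and the bounds on $m$, condition (4) holds with a nonrandom constant $H$. By (8), condition (5) holds with $\delta=Cr$, which is eventually below $\delta_0$. Lemma 1 shows that $J'AJ+\rho I_\kappa$ is nonsingular, so the generalized inverse is an ordinary inverse, and that $\sqrt m\,\|\hat\beta-\beta\|\le Cr$. Since $m\ge\lambda_1/C$, the result follows. $\square$

**Proof of Theorem 2:** We have

$$\hat y_{T+h}-(\alpha+x_T'\beta)=(\bar y-\alpha)-\bar x'\beta+(x_T-\bar x)'(\hat\beta-\beta).$$

Part (a) follows from Lemma A-1(a), Theorem 1, and the Cauchy–Schwarz inequality. For part (b), note that $x_T'\beta-W_T'\beta=u_T'\beta$ and $E[(u_T'\beta)^2]\le C\|\beta\|^2\le C/\lambda_1$. $\square$
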